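\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sech}{sech}

\title{Rayleigh-Gauss-Newton optimization of Gaussian wavefunctions for the Ising chain:\\
an exact limiting rate and critical slowing down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rayleigh-Gauss-Newton (RGN) method for variational Monte Carlo omits a Hessian term that vanishes at the ground state. This suggests that RGN should converge ever faster as the wavefunction family becomes more accurate. We show that this expectation fails for the transverse-field Ising chain with $n$ spins, field $h\ge1$, and a natural family of fermionic Gaussian wavefunctions with $p$ complex parameters. Our results concern the noiseless local contraction factor $\kappa$ of RGN at a global energy minimizer. First, for fixed $h>1$, as $p\to\infty$ with $n/p$ sufficiently large, the energy error per spin is of order $e^{-\tau p}$, yet $\kappa$ tends to the positive constant $\sech\tau$. Here $\tau$ is $\pi$ times a ratio of complete elliptic integrals. Second, we prove $\kappa\ge1-C/\ell^2$ whenever $\ell=\min\{\sqrt p,\log(n/p),\log(1/(h-1))\}$ is large, and the exponent $2$ is optimal. At the critical point, the total energy error can therefore decay faster than every power of $n$ while $\kappa$ tends to one. Finally, no Hermitian preconditioner has a smaller local contraction factor, so the same limits apply to gradient descent, natural gradient descent, and the linear method.
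\end{abstract}

\section{Introduction}

Variational Monte Carlo (VMC) approximates the ground state of a many-body Hamiltonian by minimizing the energy over a parametrized family of wavefunctions. The approximation can be improved by adding parameters, but the improvement is useful only if the minimizer can be found. It is therefore important to know whether a more accurate family is easier or harder to optimize.

Webber and Lindsey \cite{WL} gave a reason to expect that it is easier. They split the energy Hessian into a matrix $\bm H$ built from first derivatives of the wavefunction and a matrix $\bm J$ built from second derivatives, and they proved that $\bm J$ vanishes at an eigenstate. Their Rayleigh-Gauss-Newton (RGN) method omits $\bm J$. At a nondegenerate minimizer that represents the ground state exactly, it can converge superlinearly. When the minimizer is only close to the ground state, they argued that the convergence should be linear and fast, and they observed numerically that $\bm J$ is tiny compared with the full Hessian. Peng and Chan \cite{PC} later identified expressivity as the main factor in the success of RGN, and they recommended such methods for systematically improvable wavefunctions.

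We determine how far this reasoning extends for the transverse-field Ising (TFI) chain, one of the test models of \cite{WL}. We use a nested family of fermionic Gaussian wavefunctions, whose global minimizers we can analyze rigorously. As in the convergence analysis of \cite{WL}, all updates are computed without sampling noise.

Our first result concerns a fixed field $h>1$ and chains that are long compared with the number of parameters. The energy error per spin decays geometrically, by a factor $q=e^{-\tau}$ per parameter. However, the contraction factor of RGN does not decay. It converges to
\[
\sech\tau=\frac{2q}{1+q^2}.
\]
Thus the limiting speed of the optimizer is set by the benefit of one more parameter, however small the remaining error is.

Our second result is a nonasymptotic lower bound at and near the critical point $h=1$. It yields global minimizers whose total energy error, infidelity, and ratio $|\bm J|/|\bm H|$ all decay faster than every power of the system size, while the contraction factor tends to one. We also show that undamped RGN has the best local contraction factor among all Hermitian preconditioners. Both results therefore limit the whole class of methods compared in \cite{WL}.

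Several earlier results are related to ours. The local rate of the classical Gauss-Newton method is a product of a residual and a curvature \cite{RW}, and in low-rank matrix approximation the analogous rate is governed by a ratio of consecutive singular values \cite{ORU}. Slow examples can thus be designed by hand, and worst-case lower bounds for general nonlinear systems appear in \cite{YG}. Here the Hamiltonian is given, and the task is to evaluate the product of a vanishing residual and a diverging curvature at a minimizer that is not known explicitly.

The connection between Gaussian tensor network states and rational approximation is established \cite{FC,RZ}, and our estimates of the energy error use classical ideas of Zolotarev and Newman \cite{BT,Newman}; see also \cite{LS}. The closest work on Hessians is \cite{BSW,BY}. These papers show, under regularity assumptions, that the critical points in high-degree $L^2$ rational approximation of Cauchy transforms are nondegenerate minima, and they connect this property to a regular decrease of the error. To our knowledge, the limiting spectrum and the critical lower bound obtained below are new.

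Section~\ref{sec:rgn} reviews RGN and identifies the best preconditioner, Section~\ref{sec:ising} states the results for the TFI chain, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in Appendix~\ref{sec:proofs}.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Overview of RGN}\label{sec:rgn}

\subsection{The energy Hessian}

Let $\psi_{\bm\theta}$ depend holomorphically on $\bm\theta\in\mathbb C^p$. Write $\mathcal E=\langle\psi,\mathcal H\psi\rangle/\langle\psi,\psi\rangle$ for its energy and $\lambda_0$ for the ground-state energy. Following \cite{WL}, fix $\bm\theta$, let $\widehat\psi$ be the unit vector along $\psi_{\bm\theta}$, and rescale nearby wavefunctions to have inner product one with $\widehat\psi$. In terms of the derivatives $\widehat\psi_i$ and $\widehat\psi_{ij}$ of the rescaled wavefunction, set
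\[
\bm g_i=\langle\widehat\psi_i,(\mathcal H-\mathcal E)\widehat\psi\rangle,\qquad
\bm H_{ij}=\langle\widehat\psi_i,(\mathcal H-\mathcal E)\widehat\psi_j\rangle,\qquad
\bm J_{ij}=\langle\widehat\psi_{ij},(\mathcal H-\mathcal E)\widehat\psi\rangle .
\]
An update $\bm\delta$ changes the energy by $2\Re(\bm g^*\bm\delta)+Q(\bm\delta)+\mathcal O(|\bm\delta|^3)$, where
\[
Q(\bm\delta)=\bm\delta^*\bm H\bm\delta+\Re(\bm\delta^T\overline{\bm J}\bm\delta).
\]

The methods in \cite{WL} take steps $\bm\delta=-\bm P^{-1}\bm g$ with a Hermitian positive definite preconditioner $\bm P$. Gradient descent uses $\epsilon^{-1}\bm I$, natural gradient descent uses $\epsilon^{-1}(\bm S+\eta\bm I)$, and RGN uses $\bm H+\epsilon^{-1}(\bm S+\eta\bm I)$. Here $\bm S_{ij}=\langle\widehat\psi_i,\widehat\psi_j\rangle$ and $\epsilon,\eta>0$. To first order in $\bm g$, the linear method corresponds to $\bm H+\epsilon^{-1}\bm I$. We call the choice $\bm P=\bm H$ \emph{undamped RGN}.

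\subsection{The best preconditioner}

At a local minimizer, the convergence bound of \cite[Proposition 2]{WL} is expressed through the local contraction factor
\[
r(\bm P)=\Big\|\bm I-
\big(\begin{smallmatrix}\bm H&\bm J\\ \overline{\bm J}&\overline{\bm H}\end{smallmatrix}\big)^{1/2}
\big(\begin{smallmatrix}\bm P&\bm 0\\ \bm 0&\overline{\bm P}\end{smallmatrix}\big)^{-1}
\big(\begin{smallmatrix}\bm H&\bm J\\ \overline{\bm J}&\overline{\bm H}\end{smallmatrix}\big)^{1/2}\Big\|_2 .
\]
When $\bm H$ is positive definite, let $\kappa=\kappa_1\ge\kappa_2\ge\cdots\ge\kappa_p$ be the singular values of $\bm H^{-1/2}\bm J\,\overline{\bm H}^{-1/2}$. Since $\bm g=\bm 0$, these numbers do not depend on the choice of holomorphic coordinates.

\begin{proposition}\label{prop:best}
Let $\bm\theta_\star$ be a local minimizer over complex parameters at which $\bm H$ is positive definite. Then $\kappa\le1$, and every Hermitian positive definite $\bm P$ satisfies
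\[
r(\bm P)\ge r(\bm H)=\kappa .
\]
Suppose also that the preconditioner is a smooth function of $\bm\theta$ with $0<r(\bm P)<1$ at $\bm\theta_\star$. Then the ratio of successive values of $\mathcal E-\mathcal E(\bm\theta_\star)$ converges to $r(\bm P)^2$ for an open set of starting points whose closure contains $\bm\theta_\star$.
\end{proposition}

\begin{proof}
We have $r(\bm P)=\max_{\bm\delta\ne\bm0}|1-Q(\bm\delta)/\bm\delta^*\bm P\bm\delta|$. The Takagi factorization gives $\kappa=\max|\bm\delta^T\overline{\bm J}\bm\delta|/\bm\delta^*\bm H\bm\delta$, so $r(\bm H)=\kappa$. Choose $\bm\delta$ with $\bm\delta^*\bm H\bm\delta=1$ and $\bm\delta^T\overline{\bm J}\bm\delta=\kappa$. Then $Q(\bm\delta)=1+\kappa$ and $Q(i\bm\delta)=1-\kappa\ge0$. The Hermitian form $\bm P$ takes the same value $1/u$ on $\bm\delta$ and $i\bm\delta$. Hence
\[
r(\bm P)\ge\max\{|1-u(1+\kappa)|,\ |1-u(1-\kappa)|\}\ge\kappa .
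\]

If $0<r=r(\bm P)<1$, then $Q$ is positive definite and the linearized iteration is self-adjoint for the norm $Q^{1/2}$. Split $\bm\theta-\bm\theta_\star$ into its component in the eigenspaces with eigenvalues $\pm r$ and the remainder, with norms $e_1$ and $e_2$. If $e_1$ is small and $e_2<e_1$, one step replaces $e_1$ by $re_1+\mathcal O(e_1^2)$ and $e_2$ by at most $r'e_2+\mathcal O(e_1^2)$, where $r'<r$. Both conditions are preserved, and $e_1$ and $e_2/e_1$ tend to zero. This proves the last claim.
\end{proof}

\section{Convergence rates for the Ising chain}\label{sec:ising}

\subsection{The model and the wavefunctions}

Consider the periodic chain
\[
\mathcal H=-\sum_{i=1}^n\sigma_i^z\sigma_{i+1}^z-h\sum_{i=1}^n\sigma_i^x
\]
with $n$ even and $h\ge1$. By the Jordan-Wigner solution \cite{Pfeuty}, the ground state lies in an invariant subspace $\bigotimes_k\mathbb C^2$, where $k$ ranges over $\pi/n,3\pi/n,\ldots,(n-1)\pi/n$. The two basis vectors of a factor describe an empty and a filled pair of fermion modes $\pm k$. On this subspace, $\mathcal H$ is the sum of the single-factor operators
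\[
-2\begin{pmatrix}h-\cos k&\sin k\\ \sin k&\cos k-h\end{pmatrix}.
\]
Their eigenvalues are $\pm2\omega$, where $\omega=(1+h^2-2h\cos k)^{1/2}$ lies between $\alpha=h-1$ and $\beta=h+1$.

For even $p$ with $4\le p<n/2$, we use the nonzero wavefunctions of the form
\begin{equation}\label{eq:ansatz}
\psi_{\bm\theta}=\bigotimes_k\begin{pmatrix}a(k)\\ b(k)\end{pmatrix},\qquad
a(k)=1+\sum_{r=1}^{p/2}a_r\cos rk,\qquad b(k)=\sum_{r=1}^{p/2}b_r\sin rk ,
\end{equation}
with complex parameters $\bm\theta=(a_r,b_r)$. These are paired Gaussian states whose pair function $b/a$ is rational in $e^{ik}$, as in a Gaussian matrix product state. The families are nested and do not depend on $h$.

The ground and excited vectors of a factor are $(1,\gamma)$ and $(\gamma,-1)$, where
\[
\gamma=\frac{\sin k}{h-\cos k+\omega},\qquad
\gamma^2=\frac{(\omega-\alpha)(\beta-\omega)}{(\omega+\alpha)(\beta+\omega)} .
\]
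The ratio of the excited amplitude to the ground amplitude is $t=(\gamma a-b)/(a+\gamma b)$. Writing $\Av$ for the average over the $n/2$ momenta, we obtain
\begin{equation}\label{eq:F}
\mathcal E-\lambda_0=2nF,\qquad F=\Av\Big[\frac{\omega|t|^2}{1+|t|^2}\Big].
\end{equation}

The next proposition describes the minimizers in the variable $x=\log\omega$. It uses the positive symmetric kernel
\begin{equation}\label{eq:Gamma}
\Gamma(x,y,z)=\frac1{2\cosh\frac{x-y}2\cosh\frac{x-z}2\cosh\frac{y-z}2}
=\frac{\tanh\frac{y-x}2-\tanh\frac{z-x}2}{\sinh(y-z)} .
\end{equation}

\begin{proposition}\label{prop:structure}
The energy attains its minimum over \eqref{eq:ansatz}. At every global minimizer,
\begin{equation}\label{eq:B}
t=\gamma B,\qquad B(x)=\prod_{j=1}^p\tanh\frac{x-x_j}2 ,
\end{equation}
with distinct real nodes $x_j\in(\log\alpha,\log\beta)$, and the nodes are local holomorphic coordinates. Put $s_j=\sinh(x-x_j)$ and $W=\omega t^2/(1+t^2)^2$. Then
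\begin{equation}\label{eq:stationary}
\Av[W/s_j]=0,\qquad j=1,\ldots,p .
\end{equation}
In the node coordinates, after division by $2n$, we have $\bm H=\bm D+\bm J$ and $\bm J=-\bm G-\bm G'$, where $\bm D$ is diagonal and
\[
\bm D_{jj}=\Av\Big[\frac{W\cosh(x-x_j)}{s_j^2}\Big],\quad
\bm G_{ij}=\Av[W\,\Gamma(x,x_i,x_j)],\quad
\bm G'_{ij}=\Av\Big[\frac{2t^2}{1+t^2}\frac W{s_is_j}\Big].
\]
The matrix $\bm H$ is positive definite, and $\bm G$ and $\bm G'$ are positive semidefinite. In particular, the $\kappa_m$ are the eigenvalues of $-\bm H^{-1}\bm J$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:structure}. Quotients such as $W/s_j^2$ are defined at $x=x_j$ by continuity.
\end{proof}

\subsection{The gapped chain}

For $h>1$, let $K$ be the complete elliptic integral of the first kind, as a function of the modulus, and set
\begin{equation}\label{eq:tau}
\tau=\pi\,\frac{K(\sqrt{1-h^{-2}})}{K(1/h)} .
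\end{equation}

\begin{proposition}\label{prop:gapped}
Fix $h>1$. There is a constant $C_h$ with the following property. Let $p\to\infty$ with $n\ge C_hp$, and choose any global minimizers over \eqref{eq:ansatz}. Then
\[
\mathcal E-\lambda_0\asymp ne^{-\tau p},
\]
with constants depending only on $h$, and for every fixed $m\ge1$,
\[
\kappa_m\longrightarrow\sech(m\tau).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gapped}.
\end{proof}

If $n$ grows polynomially in $p$, the minimizers approach the ground state exponentially fast. Nevertheless, the best contraction factor tends to $\sech\tau>0$. This limit is about $0.073$ at $h=1.5$ and about $0.43$ at $h=1.01$. RGN is therefore still fast well inside the gapped phase, but its speed saturates. As $h\downarrow1$, the standard expansion of $K$ gives
\begin{equation}\label{eq:nearcritical}
1-\sech\tau\sim\frac{\pi^4}{2\log^2(1/(h-1))}.
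\end{equation}

\subsection{The critical chain}

Proposition~\ref{prop:gapped} is not uniform in $h$, and it does not cover $h=1$. The following bound holds for finite $n$ and $p$ and includes the critical point. Set
\[
\ell=\min\Big\{\sqrt p,\ \log\frac np,\ \log\frac1{h-1}\Big\},
\]
where the last entry is $+\infty$ when $h=1$.

\begin{proposition}\label{prop:critical}
There are absolute constants $c,C,\ell_0>0$ such that, whenever $h\ge1$ and $\ell\ge\ell_0$, every global minimizer over \eqref{eq:ansatz} satisfies
\[
\mathcal E-\lambda_0\le Cne^{-cp/\ell}\qquad\text{and}\qquad\kappa\ge1-\frac C{\ell^2}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

The exponent $2$ cannot be increased. Indeed, let $p$ and $n/p$ tend to infinity with $h$ fixed near one, and apply Proposition~\ref{prop:gapped} and \eqref{eq:nearcritical}.

The slow direction comes from approximate scale invariance. The nodes are the logarithms of the excitation energies at which $t$ vanishes. Sliding them together moves the oscillations of $t$ but hardly changes their size. The energy is nearly flat in this direction, whereas $\bm H$ measures the full change in the wavefunction. RGN therefore takes steps that are much too short.

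The size of $\bm J$ relative to the Hessian, which was monitored in \cite{WL}, does not detect this direction.

\begin{proposition}\label{prop:example}
Let $h=1$ and $p=2\lfloor\sqrt n\rfloor$, and let $\psi_0$ be the normalized ground state. For all large even $n$, every global minimizer over \eqref{eq:ansatz} satisfies
\[
\max\Big\{\mathcal E-\lambda_0,\ \ 1-|\langle\widehat\psi,\psi_0\rangle|^2,\ \ \frac{|\bm J|}{|\bm H|}\Big\}\le e^{-c\sqrt n/\log n},
\]
where the matrices are computed in the coordinates $(a_r,b_r)$. Yet $r(\bm P)\ge1-C/\log^2n$ for every Hermitian positive definite $\bm P$.
\end{proposition}

\begin{proof}
Here $\ell\sim\frac12\log n$, so the bounds on the energy and on $r(\bm P)$ follow from Propositions~\ref{prop:best} and \ref{prop:critical}. Since $\omega\ge2k/\pi\ge2/n$ and $|t|\le1$, equation \eqref{eq:F} gives $\sum_kt^2\le n(\mathcal E-\lambda_0)/4$. This sum bounds the infidelity, and it shows that $\max|t|\le e^{-c\sqrt n/\log n}$.

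The minimizer is real. Put $\phi=(a,b)$ and $\phi^\perp=(-b,a)$, and define vectors with entries $\xi_i=\phi^\perp\cdot\partial_i\phi/|\phi|^2$ and $\zeta_i=\phi\cdot\partial_i\phi/|\phi|^2$. An update $\bm\delta$ changes a factor to a multiple of $\phi+z\phi^\perp$, where $z=\bm\delta^T\xi/(1+\bm\delta^T\zeta)$. By \eqref{eq:product} below,
\[
\operatorname{tr}\bm H\ge2\sum_k\omega|\xi|^2,\qquad|\bm J|\le8\sum_k\omega|t||\xi||\zeta| .
\]
We have $|\zeta|^2\le p/|\phi|^2$. The entries for $a_1$, $a_2$, and $b_1$ give $|\xi|^2\ge cn^{-2}/|\phi|^2$, because $\cos^2k+\cos^22k\ge c$ and $\sin k\ge2/n$. Since $\operatorname{tr}\bm H\le\sqrt p\,|\bm H|$, we conclude that $|\bm J|/|\bm H|\le Cnp\max|t|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Gaussian wavefunctions on the TFI chain, closeness to the ground state does not make RGN nearly superlinear. For fixed $h>1$ and long chains, the contraction factor converges to a positive constant determined by the approximation rate of the family. At $h=1$, it tends to one as $p$ and $n/p$ grow. No Hermitian preconditioner improves these local rates.

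The bounds do not apply to the full Newton method or to methods with memory. For example, adding optimally tuned heavy-ball momentum \cite{Polyak} to undamped RGN changes the rate of the linearized iteration from $\kappa$ to $\kappa/(1+\sqrt{1-\kappa^2})$. In the limit of Proposition~\ref{prop:gapped}, this equals $e^{-\tau}$, the approximation rate itself.

We leave two questions open. First, we have shown that the order $\ell^{-2}$ is attained when $\ell=\log(1/(h-1))$ and the other two entries are much larger, but we have not proved a matching bound at $h=1$. Second, our proofs use the free-fermion structure and do not cover the neural networks used in \cite{WL}. It would be valuable to know whether the rate of RGN for those networks is also controlled by the benefit of adding parameters.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:structure}}\label{app:structure}

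\emph{The minimizers.} Temporarily allow any constant term in $a$, and write
\[
b=R_1(\omega^2)\sin k,\qquad a=R_0(\omega^2)+(h-\cos k)R_1(\omega^2),\qquad R(\omega)=R_0(\omega^2)+\omega R_1(\omega^2).
\]
Since $\cos k$ is an affine function of $\omega^2$, this is a linear bijection between the pairs $(a,b)$ and the polynomials $R$ of degree at most $p$. The identity $\gamma\sin k=\omega-h+\cos k$ gives $a+\gamma b=R(\omega)$ and $\gamma a-b=\gamma R(-\omega)$. If the roots of $R$ are $-z_j$, with $z_j=\infty$ for a missing root, then
\[
|t|=\gamma\prod_{j=1}^p\frac{|\omega-z_j|}{|\omega+z_j|}.
\]
Replacing $z_j$ by $|z_j|$ strictly decreases the $j$th factor unless $z_j\in[0,\infty]$. On the compact set $[0,\infty]^p$, the function $F$ is continuous, and it is positive because $p<n/2$. So a minimizer exists, and every minimizer has $z_j=e^{x_j}$ with $x_j\in[-\infty,\infty]$.

A node outside the convex hull of the points $\log\omega(k)$ could be moved inward to decrease $F$. If two nodes coincided, we could move them to $x_j\pm\delta$. Their joint factor would become
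\[
\frac{\cosh(x-x_j)-\cosh\delta}{\cosh(x-x_j)+\cosh\delta}.
\]
Every nonzero $t^2$ would then decrease at order $\delta^2$, and every vanishing $t^2$ would remain $\mathcal O(\delta^4)$. Hence the nodes are finite and distinct, and they are local coordinates. Finally, $R$ is a multiple of a polynomial with positive coefficients. For that polynomial $a(k)>0$, so the constant term of $a$ can be normalized to one.

\emph{The matrices.} In its eigenbasis, a factor of the minimizer is the real unit vector $\phi=(1,t)/\sqrt{1+t^2}$. Put $\phi^\perp=(-t,1)/\sqrt{1+t^2}$. A nearby factor $(1,t')$ is proportional to $\phi+z\phi^\perp$ with $z=(t'-t)/(1+tt')$, so the rescaled wavefunction is $\bigotimes_k(\phi+z\phi^\perp)$. Each term of $\mathcal H$ acts on one factor, and therefore
\begin{equation}\label{eq:product}
\bm g_i=\sum_k\frac{4\omega t}{1+t^2}\,\partial_iz,\quad
\bm H_{ij}=\sum_k4\omega\frac{1-t^2}{1+t^2}\,\partial_iz\,\partial_jz,\quad
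\bm J_{ij}=\sum_k\frac{4\omega t}{1+t^2}\,\partial_i\partial_jz .
\end{equation}
Here all derivatives are real. With subscripts denoting derivatives in the nodes,
\[
\partial_iz=\frac{t_i}{1+t^2},\quad
\partial_i\partial_jz=\frac{t_{ij}}{1+t^2}-\frac{2tt_it_j}{(1+t^2)^2},\quad
t_j=-\frac t{s_j},\quad
t_{ij}=\frac t{s_is_j}-\delta_{ij}\frac{t\cosh(x-x_j)}{s_j^2}.
\]
The equation $\bm g=\bm0$ is \eqref{eq:stationary}. After division by $2n$, substitution gives $\bm H-\bm J=\bm D$ and $\bm J_{ij}=\Av[Wt_{ij}/t]-\bm G'_{ij}$.

For $i=j$, we have $t_{jj}/t=-\Gamma(x,x_j,x_j)$. For $i\ne j$, the identity $\coth y=1/\sinh y+\tanh(y/2)$ gives
\[
\frac1{s_is_j}=\frac{\coth(x-x_i)-\coth(x-x_j)}{\sinh(x_i-x_j)}
=\frac{1/s_i-1/s_j}{\sinh(x_i-x_j)}-\Gamma(x,x_i,x_j).
\]
By \eqref{eq:stationary}, it follows that $\bm J=-\bm G-\bm G'$. The matrix $\bm G'$ is a Gram matrix. The matrix $\bm G$ is the entrywise product of a Gram matrix and the positive definite matrix $(\sech\frac{x_i-x_j}2)$, so it is positive semidefinite. At a minimizer $\bm H+\bm J$ is positive semidefinite, so $2\bm H=\bm D+(\bm H+\bm J)$ is positive definite. \qed

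\subsection{Replacing momentum sums by integrals}

Call a function $f$ of $\omega$ \emph{regular with bound $M$} if it is analytic and satisfies $|f|\le M$ on all the discs $|\omega-\omega_0|\le\omega_0/2$ with $\omega_0\in[\alpha,\beta]$ and $\omega_0>0$.

\begin{lemma}\label{lem:quadrature}
\emph{(a)} If $t$ has the form \eqref{eq:B} with real nodes, then $t^2$, $tt_j$, $t_it_j$, $tt_{ij}$, $(1+t^2)^{-1}$, and $\Gamma(x,x_i,x_j)$ are regular with an absolute bound.

\emph{(b)} For fixed $h>1$, every regular $f$ satisfies $|\Av f-\frac1\pi\int_0^\pi f\,dk|\le CMe^{-cn}$.

\emph{(c)} For $1\le h\le2$ and $0<k_1\le1$, there is a cutoff $\chi:[0,\pi]\to[0,1]$, equal to one on $[2k_1,\pi]$, such that every regular $f$ satisfies
\[
\Big|\Av[\chi f]-\frac1\pi\int_0^\pi\chi f\,dk\Big|\le CMe^{-cnk_1}
\]
with absolute constants.
\end{lemma}

\begin{proof}
(a) In the half-plane $\Re\omega>0$, the function $\gamma^2$ and the factors of $B$ have modulus at most one. The first two derivatives of a factor in its node are polynomials in that factor, so they are bounded too. The bound on $\Gamma$ follows from $|\cosh\frac{x-x_j}2|^2\ge\frac12$ for $|\Im x|<\pi/2$. Since $t^2(\omega_0)\in[0,1)$ and $|\omega-\omega_0|/|\omega+\omega_0|\le\frac13$ on the disc, the Schwarz-Pick lemma gives $\Re t^2\ge-\frac13$ there.

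(b) For an even $2\pi$-periodic function of $k$, the error is at most the sum of the moduli of its Fourier coefficients at the nonzero multiples of $n$. The function $f(\omega(k))$ is analytic and bounded in a strip of fixed width, which gives the claim.

(c) Since $\omega^2=\alpha^2+4h\sin^2(k/2)$, the function $f(\omega(k))$ is analytic and bounded within distance $ck_1$ of $[k_1,2\pi-k_1]$. For an integer $r\ge2$, convolve an indicator function with $r$ mollifiers of width $k_1/r$. This gives an even periodic cutoff that vanishes on $[-k_1,k_1]$, equals one on $[2k_1,\pi]$, and satisfies $|\chi^{(j)}|\le(Cr/k_1)^j$ for $j\le r$. Cauchy's estimates give $|(\chi f)^{(r)}|\le M(Cr/k_1)^r$, so the error is at most $CM(Cr/(nk_1))^r$. Take $r=\lfloor cnk_1\rfloor$. If this is less than two, the claim is trivial.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gapped}}\label{app:gapped}

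In this subsection, constants may depend on $h$. Let $X=[x_-,x_+]=[\log\alpha,\log\beta]$, and define
\[
V(x)=\sinh(x-x_-)\sinh(x_+-x),\qquad
\vartheta(x)=\pi c_*\int_{x_-}^x\frac{dy}{\sqrt{V(y)}},\qquad d\mu=\frac{d\vartheta}\pi ,
\]
where $c_*$ makes $\mu$ a probability measure on $X$. We will show that the nodes and the error both become distributed according to $\mu$. We then identify the limit of $-\bm D^{-1}\bm J$ and diagonalize it.

\emph{Step 1: the conformal map.} The differential $d\vartheta$ is a multiple of $d\omega/\sqrt{(\omega^2-\alpha^2)(\beta^2-\omega^2)}$. Hence $\vartheta$ extends to the Schwarz-Christoffel map from the upper half of the $\omega$-plane onto a rectangle of width $\pi$. The height is $2\pi K(\alpha/\beta)/K(\sqrt{1-\alpha^2/\beta^2})$, which equals $\tau$ by Landen's transformation. The intervals $[\alpha,\beta]$ and $[-\beta,-\alpha]$ map to the bottom and top sides, and
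\begin{equation}\label{eq:reflection}
\vartheta|_{-\overline\omega}=\overline{\vartheta|_\omega}+i\tau .
\end{equation}
A prime will denote differentiation in the logarithmic variable. The formula for the Stieltjes transform of the arcsine law on $[\alpha^2,\beta^2]$ gives, for $0<\Im z<\pi$,
\begin{equation}\label{eq:M}
M(z):=\int\frac{d\mu(y)}{\sinh(z-y)}=-i\vartheta'(z),\qquad\text{so that}\qquad VM^2=-\pi^2c_*^2 .
\end{equation}

Write $\mathcal U^\mu(x)=-\int\log|\tanh\frac{x-y}2|\,d\mu(y)$ for the Green potential of the half-plane $\Re\omega>0$. Integrating \eqref{eq:M} from $\omega=0$, where $\vartheta=i\tau/2$, gives $\mathcal U^\mu=\tau/2-\Im\vartheta$. Thus $\mathcal U^\mu=\tau/2$ on $X$. It follows that $\mu$ is the unique probability measure on $X$ with Green energy at most $\tau/2$ \cite[Section II.5]{ST}.

\emph{Step 2: the energy and the nodes.} Define $w$ by $w\,dx=\omega\gamma^2\,dk/\pi$. This weight is $\sqrt V$ times a positive analytic function on $X$. Put
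\[
Z=\int_XB^2w\,dx,\qquad d\nu=Z^{-1}B^2w\,dx,\qquad\mu_p=\frac1p\sum_j\delta_{x_j}.
\]
Choose $C_h$ so that the factor $e^{-cn}$ in Lemma~\ref{lem:quadrature}(b) is at most $e^{-2\tau p}$. Then $F$ is within $Ce^{-2\tau p}$ of a number in $[Z/2,Z]$. Jensen's inequality with respect to $\mu$ gives
\[
Z\ge c\exp\Big(-2\sum_j\mathcal U^\mu(x_j)\Big)=ce^{-\tau p}.
\]
Conversely, Zolotarev's solution provides $p$ real nodes for which $\max_XB^2\le4e^{-\tau p}$ \cite[Section 3]{BT}. By minimality, $F\asymp Z\asymp e^{-\tau p}$. This proves the first assertion.

Let $\tilde\mu$ be a weak limit point of $\mu_p$. Apply Jensen's inequality on a closed subinterval of the interior of $X$, and use $Z\le Ce^{-\tau p}$. The average of $\mathcal U^{\mu_p}$ over the subinterval is then at least $\tau/2-o(1)$. This average is weakly continuous in the measure, so $\mathcal U^{\tilde\mu}\ge\tau/2$ almost everywhere on $X$. Equality holds almost everywhere, because $\int\mathcal U^{\tilde\mu}d\mu=\int\mathcal U^\mu d\tilde\mu=\tau/2$. Lower semicontinuity now gives $\mathcal U^{\tilde\mu}\le\tau/2$ on all of $X$, and hence $\tilde\mu=\mu$.

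Thus $\mu_p\to\mu$, and the same is true if any two nodes are deleted. The principle of descent, $\liminf\mathcal U^{\mu_p}(y_p)\ge\mathcal U^\mu(y)$ for $y_p\to y$, therefore shows that $|t|$ and all $|t_j|$ are at most $e^{-\tau p/2+o(p)}$, uniformly on $X$. Together with Lemma~\ref{lem:quadrature}, this yields
\begin{equation}\label{eq:transfer}
Z^{-1}\Av\Big[\frac{Wf}s\Big]=\int\frac fs\,d\nu+\mathcal O(e^{-\tau p/2}),\qquad s\in\{1,\ s_j,\ s_is_j\},
\end{equation}
uniformly in $i,j$ and in regular $f$ with a fixed bound. The case $i=j$ is allowed. In particular, $\int d\nu/s_j=\mathcal O(e^{-\tau p/2})$ by \eqref{eq:stationary}.

\emph{Step 3: the limit of $\nu$.} Let $v$ be $V$ times a smooth function on $X$. Then $(vw)'/w$ is bounded, and
\[
0=Z^{-1}\int(vwB^2)'\,dx=\int\Big[\frac{(vw)'}w+2\sum_j\frac v{s_j}\Big]d\nu .
\]
Subtract $2\sum_jv(x_j)\int d\nu/s_j=o(1)$ and divide by $2p$. Every weak limit point $\tilde\nu$ of $\nu$ then satisfies
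\begin{equation}\label{eq:balance}
\iint\frac{v(x)-v(y)}{\sinh(x-y)}\,d\tilde\nu(x)\,d\mu(y)=0 .
\end{equation}
For $v(x)=V(x)\coth(z-x)$ with $z>x_+$, the integrand equals
\[
\frac{V(z)}{\sinh(z-x)\sinh(z-y)}+\cosh(x+y-x_--x_+).
\]
Hence $V(z)M(z)\int d\tilde\nu(x)/\sinh(z-x)$ does not depend on $z$. By \eqref{eq:M}, the last integral is a constant multiple of $M(z)$. Uniqueness of Stieltjes transforms in the variable $e^{2z}$ gives $\tilde\nu=\mu$. Thus $\nu\to\mu$, and \eqref{eq:balance} holds with $\tilde\nu=\mu$.

\emph{Step 4: the diagonal matrix.} Put $d_j=\int\cosh(x-x_j)s_j^{-2}\,d\nu$. The identity $\int(VwB^2/s_j)'\,dx=0$ reads
\[
\int\Big[\frac{(Vw)'}{w\,s_j}+\frac{V\,(2-\cosh(x-x_j))}{s_j^2}\Big]d\nu=-2\sum_{i\ne j}\int\frac V{s_is_j}\,d\nu .
\]
The bracket is $V(x_j)\cosh(x-x_j)/s_j^2$, plus a bounded constant times $1/s_j$, plus a bounded function. So the left side is $V(x_j)d_j+\mathcal O(1)$, uniformly in $j$.

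For the right side, define
\[
\Xi(x,y,z)=\frac{V(x)}{\sinh(x-y)\sinh(x-z)}+\frac{V(y)}{\sinh(y-x)\sinh(y-z)}+\frac{V(z)}{\sinh(z-x)\sinh(z-y)} .
\]
This is $4e^{x+y+z}$ times the second divided difference of $e^xV(x)$ in the variable $e^{2x}$. It is therefore analytic when all three imaginary parts have modulus less than $\pi/2$. By \eqref{eq:stationary}, we have $\Av[WV/(s_is_j)]=\Av[W\,\Xi(x,x_i,x_j)]$ exactly. Applying \eqref{eq:transfer} to both sides, and then using $\mu_p\to\mu$ and $\nu\to\mu$, we obtain
\[
\frac{V(x_j)d_j}p=-2\iint\Xi(x,y,x_j)\,d\mu(x)\,d\mu(y)+o(1),
\]
uniformly in $j$.

Consider the double integral with $x_j$ replaced by $z>x_+$. The first two terms of $\Xi$ contribute zero, by \eqref{eq:balance} with $v(x)=V(x)/\sinh(x-z)$. The third contributes $V(z)M(z)^2=-\pi^2c_*^2$. By analyticity, the integral has this value for all real $z$. Therefore
\begin{equation}\label{eq:Dlimit}
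\bm D_{jj}=2pZ\,\vartheta'(x_j)^2\,(1+o(1)),\qquad\text{uniformly in }j .
\end{equation}

\emph{Step 5: the limiting operator.} Let $\Gamma_\mu(z,y)=\int\Gamma(x,z,y)\,d\mu(x)$. By Steps 2 and 3, $\bm G_{ij}=Z(\Gamma_\mu(x_i,x_j)+o(1))$ and $\bm G'_{ij}=o(Z)$, uniformly in $i,j$. By \eqref{eq:Dlimit}, the entries of $-\bm D^{-1/2}\bm J\bm D^{-1/2}$ are
\[
\frac1p\big[\mathcal T(x_i,x_j)+o(1)\big],\qquad\mathcal T(z,y)=\frac{\Gamma_\mu(z,y)}{2\vartheta'(z)\vartheta'(y)} .
\]
The kernel $\mathcal T$ is continuous on $X^2$. Order the nodes, and view the matrix as a step-function kernel on $[0,1]^2$. The quantile functions of $\mu_p$ converge uniformly to that of $\mu$, so these kernels converge uniformly. Hence the $m$th largest eigenvalue of $-\bm D^{-1}\bm J$ tends to the $m$th largest eigenvalue of the operator $\mathcal T$ on $L^2(\mu)$.

\emph{Step 6: diagonalization.} Fix $m\ge1$ and define
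\[
\Phi(z)=\int_X\frac{\sin m\vartheta(y)}{\sinh(z-y)}\,dy,\qquad
\Omega(z)=\int_X\Gamma_\mu(z,y)\sin m\vartheta(y)\,dy,\qquad
Y(z)=\vartheta'(z)\sin m\vartheta(z).
\]
We regard these as functions of $\omega=e^z$ on the Riemann sphere. In the upper half-plane,
\begin{equation}\label{eq:Phi}
\Phi=-\pi i\,\frac{\sin m(\vartheta-i\tau/2)}{\cosh(m\tau/2)} .
\end{equation}
To see this, note that the right side is real on the real axis outside $\pm[\alpha,\beta]$, so it extends by reflection. It is odd by \eqref{eq:reflection}. Both sides are thus bounded, odd, and analytic off $\pm[\alpha,\beta]$, and both jump by $-2\pi i\sin m\vartheta$ across $[\alpha,\beta]$. Their difference is bounded, entire, and odd, so it vanishes.

The function $\Omega$ is analytic on the sphere off $[-\beta,-\alpha]$, by the first formula in \eqref{eq:Gamma}. The same holds for $Y$ by reflection, since $Y$ is real and locally bounded along the rest of the extended real axis. The second formula in \eqref{eq:Gamma} gives
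\[
\Gamma(x,z,y)+\Gamma(x,z+i\pi,y)=\frac{-2}{\sinh(z-x)\sinh(z-y)} .
\]
Using \eqref{eq:M} and \eqref{eq:Phi}, and then \eqref{eq:reflection}, we find
\begin{align*}
\Omega|_\omega+\Omega|_{-\omega}&=-2M\Phi=2\pi\,\vartheta'\,\frac{\sin m(\vartheta-i\tau/2)}{\cosh(m\tau/2)},\\
Y|_\omega+Y|_{-\omega}&=\vartheta'\,[\sin m\vartheta+\sin m(\vartheta-i\tau)]=2\cosh(m\tau/2)\,\vartheta'\sin m(\vartheta-i\tau/2).
\end{align*}
So $\Omega-\pi\sech^2(m\tau/2)\,Y$ is odd and analytic off $[-\beta,-\alpha]$. Oddness extends it analytically to the whole sphere, and hence it vanishes. On $X$, this says
\[
\mathcal T\sin m\vartheta=\frac\Omega{2\pi\vartheta'}=\frac{\sin m\vartheta}{1+\cosh m\tau}.
\]
The functions $\sin m\vartheta$ form an orthogonal basis of $L^2(\mu)$, so these are all the eigenvalues of $\mathcal T$. Since $\bm H=\bm D+\bm J$, an eigenvalue $u$ of $-\bm D^{-1}\bm J$ corresponds to the eigenvalue $u/(1-u)$ of $-\bm H^{-1}\bm J$. We conclude that $\kappa_m\to1/\cosh m\tau$. \qed

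\subsection{Proof of Proposition \ref{prop:critical}}\label{app:critical}

In this subsection, all constants are absolute, and $\ell_0$ is chosen last. In particular, $h\le2$. Put $\Lambda=p/\ell$, so that $\Lambda\ge\ell$. We will construct a displacement of the nodes along which $\bm H+\bm J$ is much smaller than $\bm G$.

\emph{Step 1: the energy error.} As a trial configuration, space $p/2$ nodes evenly in $[-\ell,2]$. Every point of this interval is within distance one of at least $c\Lambda$ nodes, so $|B|\le e^{-c\Lambda}$ there, wherever the other real nodes lie. It remains to treat the momenta with $\omega<e^{-\ell}$.
\begin{itemize}
\item If $\ell=\sqrt p$, they contribute at most $e^{-\ell}=e^{-\Lambda}$ to $F$.
\item If $\ell=\log(n/p)$, there are at most $p/2$ of them, because $\omega\ge2k/\pi$. Place one of the remaining nodes at each.
\item If $\ell=\log(1/(h-1))$, there are none.
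\end{itemize}
Thus the minimum satisfies $F\le Ce^{-c_1\Lambda}$ for some $c_1>0$, which proves the first assertion. From now on, the nodes are those of a global minimizer.

\emph{Step 2: smoothing the sum.} Apply Lemma~\ref{lem:quadrature}(c) with $k_1=e^{-\ell/2}$. Define a measure $\varpi$ on the $x$-axis, and then $\nu$ and $\widetilde F$, by
\[
\int f\,d\varpi=\Av[(1-\chi)\omega f]+\frac1\pi\int_0^\pi\chi\omega f\,dk,\qquad
d\nu=\frac{t^2}{1+t^2}\,d\varpi,\qquad\widetilde F=\int d\nu .
\]
Since $n\ge pe^\ell$, the difference $F-\widetilde F$ and its first and second partial derivatives in the real nodes are bounded by
\[
\Delta=C\exp(-cp\,e^{\ell/2}).
\]
Likewise, since $t^2\le1$,
\begin{equation}\label{eq:Glower}
\bm G_{ij}\ge\frac12\int\Gamma(x,x_i,x_j)\,d\nu-\Delta .
\end{equation}

Set $L=c_0\ell$ with $c_0=\min\{1,c_1\}/30$, and let $I=[-7L-2,0]$ and $I'=[-7L-1,-1]$. On $I$ we have $2\alpha\le e^{-\ell/4}\le\omega\le\beta/2$ and $k\ge\omega/2>2k_1$. So $\varpi$ has the density
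\[
\varpi(x)=\frac2\pi\,\frac{\omega^3}{\sqrt{(\omega^2-\alpha^2)(\beta^2-\omega^2)}}\ge ce^{2x}
\]
on $I$. We write $\nu(x)$ for the corresponding density of $\nu$. On $I$, we also have $\gamma\ge\frac13$, and the first two derivatives of $\log\varpi$ and $\log\gamma$ are bounded.

\emph{Step 3: the density of nodes.} Define
\[
\rho(y)=\sum_je^{-|y-x_j|}.
\]
Then $\rho\le p$, $\int\rho=2p$, and $\log\rho$ is $1$-Lipschitz. Let $E\subset I$ be a unit interval containing $y$. Since $-\int_E\log|\tanh\frac{x-x_j}2|\,dx\le Ce^{-|y-x_j|}$, Jensen's inequality gives
\begin{equation}\label{eq:mass}
\nu(E)\ge c\,e^{-14L-C\rho(y)}\ge e^{-Cp}.
\end{equation}
On the other hand, $\nu(E)\le F+\Delta\le Ce^{-c_1\Lambda}$, and $14L\le c_1\Lambda/2$. Hence
\begin{equation}\label{eq:density}
\rho\ge c\Lambda\quad\text{on }I .
\end{equation}

\emph{Step 4: sliding the nodes.} Let $v$ be a real Lipschitz function vanishing outside $I$, and let $\bm v$ have entries $v(x_j)$. Evaluate $\widetilde F$ at the nodes $x_j+\delta v(x_j)$, and substitute $x\mapsto x+\delta v(x)$ in the integral. For small $\delta$, this substitution is a bi-Lipschitz bijection of $I$ and the identity elsewhere. The result is
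\[
\int\exp\big(f(u_\delta)+m_\delta\big)\,d\varpi,\qquad f(u)=2u-\log(1+e^{2u}).
\]
Here $u_\delta(x)$ is the value of $\log|t|$ after both moves. The term $m_\delta$ equals $\log[(1+\delta v')\varpi(x+\delta v)/\varpi(x)]$ on $I$ and zero elsewhere. Put
\[
U(x)=\sum_j\frac{v(x)-v(x_j)}{s_j}.
\]
The derivatives at $\delta=0$ are
\begin{align*}
\dot u&=U+v(\log\gamma)', &\ddot u&=v^2(\log\gamma)''-\sum_j(v(x)-v(x_j))^2\frac{\cosh(x-x_j)}{s_j^2}\le Cv^2,\\
\dot m&=v'+v(\log\varpi)', &\ddot m&=v^2(\log\varpi)''-(v')^2\le Cv^2 .
\end{align*}
Because $v$ is Lipschitz, these derivatives stay bounded in $x$ for small $\delta$, so we may differentiate under the integral. Note that $f''\le0$ and that $e(x):=f'(u_0)=2/(1+t^2)$ lies in $[1,2]$.

The first derivative of $F$ along $\bm v$ is zero, and its second derivative is $2\bm v^T(\bm H+\bm J)\bm v$. For $|v|\le1$, we therefore obtain
\begin{gather}
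\Big|\int(eU+v'+\varphi v)\,d\nu\Big|\le p\Delta,\label{eq:first}\\
\bm v^T(\bm H+\bm J)\bm v\le C\int\big(U^2+(v')^2+v^2\big)\,d\nu+p^2\Delta,\label{eq:second}
\end{gather}
where $\varphi=e(\log\gamma)'+(\log\varpi)'$ is bounded on $I$.

\emph{Step 5: a nearly constant pressure.} We use \eqref{eq:first} to control how $\nu$ is distributed. Write $U(x)=\int T(x,y)v'(y)\,dy$, where
\[
T(x,y)=\sum_j\frac{\mathbf 1\{y\text{ lies between }x\text{ and }x_j\}}{|\sinh(x-x_j)|}.
\]
This kernel satisfies
\begin{equation}\label{eq:T}
\int_{x-1}^{x+1}T(x,y')\,dy'\ge c\rho(x),\qquad
\int_y^{y+1}T(x,y')\,dy'\le Ce^{-|x-y|}\rho(y).
\end{equation}
Both bounds follow from $\min\{1,d\}/\sinh d\asymp e^{-d}$ for $d>0$. For the second, note also that node $j$ contributes only if $|x-x_j|\ge|x-y|+|y-x_j|-2$.

For $y\in I$, define the pressure
\[
\Pi(y)=\nu(y)+\int e(x)T(x,y)\,d\nu(x).
\]
By \eqref{eq:first}, the distribution $\Pi'-\varphi\nu$ is a measure of total variation at most $p\Delta$ on the interior of $I$. So there is an absolutely continuous function $\widetilde\Pi$ such that
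\[
\widetilde\Pi'=\varphi\nu,\qquad\Pi\le\widetilde\Pi\le\Pi+p\Delta\quad\text{almost everywhere on }I .
\]
Since $\nu\le\Pi$, we have $|\widetilde\Pi'|\le C\widetilde\Pi$. Thus $\widetilde\Pi$ changes by at most a bounded factor over a unit distance. For $[y,y+1]\subset I'$, the bounds \eqref{eq:density} and \eqref{eq:T} now give
\[
c\Lambda\,\nu([y,y+1])\le\int_{y-1}^{y+2}\Pi\le C\widetilde\Pi(y).
\]
Inserting this into $\widetilde\Pi'=\varphi\nu$ shows that $\log\widetilde\Pi$ varies by at most $C/\Lambda$ on each unit interval of $I'$. Its oscillation on $I'$ is then at most $CL/\Lambda\le C$.

Put $\Pi_*=\widetilde\Pi(-1)$. By \eqref{eq:mass}, $\Pi_*\ge e^{-Cp}$. For large $\ell_0$, the error $p^2\Delta$ is therefore an arbitrarily small fraction of $\Pi_*$, and we absorb it from now on. We have shown that
\begin{equation}\label{eq:pressure}
\Pi\asymp\Pi_*\quad\text{almost everywhere on }I',\qquad\nu(I')\le\frac{CL\,\Pi_*}\Lambda .
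\end{equation}

\emph{Step 6: the slow direction.} Divide $I'$ into consecutive intervals $I_1,\ldots,I_7$ of length $L$. Let $v$ vanish outside $I'$, rise from zero to one on $I_1$, equal one on $I_2\cup\cdots\cup I_6$, and fall to zero on $I_7$. On each of $I_1$ and $I_7$, take $v'$ proportional to $1/\rho$. The Cauchy-Schwarz inequality gives $\int_{I_i}dy/\rho\ge L^2/(2p)$, so
\[
|v'|\rho\le\frac{2p}{L^2}\le\frac{C\Lambda}L,\qquad|v'|\le\frac CL .
\]
Summing the second bound in \eqref{eq:T} over unit intervals gives $\int T(x,y)\rho(y)^{-1}dy\le C$. Hence $|U|\le C\Lambda/L$ everywhere. Also, $\int|U|\,d\nu\le\int|v'|\Pi\le C\Pi_*$. Since $L\le\Lambda$, equations \eqref{eq:second} and \eqref{eq:pressure} yield
\begin{equation}\label{eq:soft}
\bm v^T(\bm H+\bm J)\bm v\le\frac{C\Lambda\,\Pi_*}L .
\end{equation}

It remains to bound $\bm v^T\bm G\bm v$ from below. If $d$ is the diameter of $\{x,x_i,x_j\}$, then
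\[
\Gamma(x,x_i,x_j)\ge\frac12e^{-d}\ge\frac14\int e^{-|y-x|-|y-x_i|-|y-x_j|}\,dy .
\]
Put $N(y)=\int e^{-|x-y|}d\nu(x)$ and $\rho_v(y)=\sum_jv(x_j)e^{-|y-x_j|}$. Since $v\ge0$, inequality \eqref{eq:Glower} gives
\[
\bm v^T\bm G\bm v\ge\frac18\int_{I_4}\rho_v^2N\,dy-p^2\Delta .
\]
Each of $I_2$ and $I_6$ contains a point where $\rho\le2p/L\le C\Lambda$. All nodes with $v(x_j)\ne1$ lie outside the interval between these two points. On $I_4$, they therefore contribute at most $C\Lambda e^{-L}$ to $\rho$. By \eqref{eq:density}, $\rho_v\ge\rho/2$ on $I_4$. Moreover, for $y\in I_4$, the bounds \eqref{eq:T} and \eqref{eq:pressure} give
\[
c\Pi_*\le\int_y^{y+1}\Pi\le C\rho(y)N(y).
\]
Using \eqref{eq:density} once more, we obtain
\begin{equation}\label{eq:stiff}
\bm v^T\bm G\bm v\ge c\Lambda L\,\Pi_* .
\end{equation}

Finally, $\bm H=(\bm H+\bm J)+\bm G+\bm G'$ is a sum of positive semidefinite matrices. By \eqref{eq:soft} and \eqref{eq:stiff},
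\[
1-\kappa\le\frac{\bm v^T(\bm H+\bm J)\bm v}{\bm v^T\bm H\bm v}
\le\frac{\bm v^T(\bm H+\bm J)\bm v}{\bm v^T\bm G\bm v}\le\frac C{L^2}.
\]
Since $L=c_0\ell$, this completes the proof. \qed

\end{document}
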